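# How Far Beyond Its Egonet Can Local Relational Pooling Count?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen, Villar and Bruna introduced Local Relational Pooling (LRP) on the principle that egonets of depth $l$ suffice to count patterns of radius $l$. They also stacked LRP layers to reach larger scales. We determine what the stacking gains. Deep LRP can perform induced-subgraph-count of a connected pattern if and only if every 2-connected graph obtained from it by adding edges has radius at most $l$. For subgraph-count of unattributed patterns, the same criterion holds with merging nodes in place of adding edges. In both cases, two layers count everything that any number of layers can. The second layer extends the reach by one third: we construct countable patterns of radius $\lfloor(4l-2)/3\rfloor$, and prove that no pattern of radius above $\lfloor(4l+1)/3\rfloor$ can be induced-subgraph-counted. Finally, we show that deciding whether a pattern can be induced-subgraph-counted is coNP-complete for every fixed $l\ge 8$.

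## 1 Introduction

The expressive power of graph neural networks (GNNs) is often measured against the Weisfeiler-Lehman (WL) tests. Chen et al. [3] proposed a more concrete measure, namely the substructures that an architecture can count. They proved that message passing cannot count induced copies of any connected pattern on three or more nodes. For the WL hierarchy, the question has since been settled by Neuen [9] and by Lanzinger and Barceló [7]. Zhang et al. [15] settled it for several subgraph and local higher-order GNNs.

To overcome their negative result, Chen et al. designed Local Relational Pooling. It applies a universal model to each egonet, so it is not bounded by any fixed level of the WL hierarchy. A pattern of radius $l$ fits in an egonet of depth $l$ and can therefore be counted. Their Deep LRP repeats this operation $T$ times, so that a node depends on everything within distance $Tl$. This leaves open how far the radius guarantee improves with $T$.

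Earlier work on such models gives sufficient conditions or treats particular patterns. The closest is by Papp and Wattenhofer [11]. They show that giving each node the isomorphism type of its depth-$l$ egonet suffices to count cliques and cycles of length up to $2l+1$, but not cycles of length $2l+2$. Tahmasebi et al. [13] and Roy et al. [12] give sufficient conditions for recursive pooling and for localized WL tests. Barceló et al. [1] and Paolino et al. [10] show that iterating local counts yields homomorphism counts of graphs glued together at cut nodes. To our knowledge, the patterns countable by Deep LRP had not been characterized.

Our contributions are as follows.

1. We characterize the connected patterns that Deep LRP can count, and show that two layers always suffice (Theorem 3.2). The negative direction also holds for much stronger egonet models.
2. We construct patterns of radius $\lfloor(4l-2)/3\rfloor$ that two layers can count (Theorem 4.1).
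3. We prove that, for induced-subgraph-count, no number of layers can improve this radius by more than one (Theorem 4.2).
4. We prove that recognizing the countable patterns is coNP-complete (Theorem 5.1). For $k$-WL, by contrast, induced-subgraph-count depends only on the number of nodes in the pattern [7].

We use two standard tools: the expansion of subgraph counts into homomorphism counts [4, 8], and the Cai-Fürer-Immerman construction [2] in the form used in [5]. The shape of our example was suggested by *radially maximal* graphs, whose radius drops whenever an edge is added, and which include certain cycles with pendant paths [6]. That notion asks for a drop of one, whereas we need a drop by a constant fraction.

## 2 Framework

### 2.1 Patterns, completions and quotients

Graphs are finite, simple and undirected, and may carry node and edge features. Throughout, $l\ge1$, and the pattern $P$ is connected with $m\ge3$ nodes. The *radius* of a connected graph $F$ is $\operatorname{rad}(F)=\min_u\max_v d(u,v)$. A node attaining the minimum is a *center*.

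Let $\mathsf C_I(G;P)$ and $\mathsf C_S(G;P)$ be the numbers of induced subgraphs and of subgraphs of $G$ isomorphic to $P$. Following [3], a family of models can *induced-subgraph-count* $P$ if any two graphs with different values of $\mathsf C_I(\cdot;P)$ are distinguished by some member of the family. *Subgraph-count* is defined in the same way using $\mathsf C_S$.

**Definition 2.1.** A *completion* of $P$ is a graph on the nodes of $P$ that contains all edges of $P$. A *quotient* $F/\pi$ of a graph $F$ is obtained from a partition $\pi$ of its nodes into independent sets, by merging each part and discarding parallel edges. Both notions ignore features.

Our results on induced-subgraph-count allow arbitrary features. Those on subgraph-count concern unattributed patterns. Some such restriction is needed, since message passing can subgraph-count a path of any length whose node features are distinct.

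### 2.2 Local Relational Pooling

The *egonet* of a node $v$ is the subgraph induced by the nodes within distance $l$ of $v$, rooted at $v$. The basic model of [3], which we call *LRP-$l$*, sums an isomorphism-invariant function over all egonets.

The deep model uses truncated breadth-first search. A *$k$-run* at $v$ fills the slots of a complete $k$-ary tree of depth $l$. The root slot holds $v$, and the filled non-leaf slots are processed in breadth-first order. If the node in the current slot has $q$ neighbors not yet listed, then $\min(k,q)$ of them are placed, in any order, in its first child slots. The other child slots stay empty. Let $N_v$ be the number of $k$-runs at $v$. *Deep LRP-$l$-$k$* starts from the node features $H^{(0)}$ and computes

$$H^{(t)}_v=\frac1{N_v}\sum_{\sigma}\alpha^{(t)}(\sigma)\odot f^{(t)}(\sigma).$$

Here $\sigma$ ranges over the $k$-runs at $v$, and $\odot$ is the entrywise product. The vector $\alpha^{(t)}$ depends on the degrees of the listed nodes. The vector $f^{(t)}$ depends on the ordered subgraph that they induce, with its edge features and the states $H^{(t-1)}$. The output is $\sum_vH^{(T)}_v$. We also allow $k=\infty$, meaning that $H_v^{(t)}$ is any invariant function of the egonet with its current states.

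We let all these functions be arbitrary. This is equivalent to using multi-layer perceptrons, because counting concerns two graphs at a time and a perceptron can interpolate finitely many values.

Our negative results apply to the following stronger procedure.

**Definition 2.2.** *Egonet refinement* first gives each node $z$ the color $c^{(0)}(z)$ consisting of its feature and its degree. The color $c^{(t+1)}(z)$ is the multiset, over all nodes $r$ of the graph, of the isomorphism type of the egonet of $r$, colored by $c^{(t)}$ and with $z$ marked if it is present. Two graphs are distinguished if their multisets of colors differ for some $t$.

The color $c^{(t+1)}(z)$ includes the colored egonet of $z$ itself, as the one whose root is marked. By induction, $c^{(t)}(z)$ determines $H_z^{(t)}$ for every $k$. Egonet refinement also covers virtual nodes, and models in which an egonet sends a separate message to each of its members, as in [16].

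## 3 Substructure counting by Local Relational Pooling

### 3.1 Substructure counting by one layer

For the basic model, the guarantee of [3] is exact.

**Proposition 3.1.** LRP-$l$ can induced-subgraph-count $P$ if and only if $\operatorname{rad}(P)\le l$. The same holds for subgraph-count.

The proof is in Appendix C. The degree factors $\alpha$ look only one step further, so one layer of Deep LRP-$l$-$k$ counts no pattern of radius above $l+1$.

### 3.2 Substructure counting by Deep LRP

**Theorem 3.2.** Fix $k$ with $m-1\le k\le\infty$. The following are equivalent.

1. Egonet refinement can induced-subgraph-count $P$.
2. Every 2-connected completion of $P$ has radius at most $l$.
3. Deep LRP-$l$-$k$ with two layers can induced-subgraph-count $P$.

For unattributed $P$, the same equivalence holds for subgraph-count, with "quotient" in place of "completion".

We have already seen that $3\Rightarrow1$. Appendix B proves $2\Rightarrow3$, and Appendix C proves $1\Rightarrow2$.

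The idea is that layers communicate through the states of single nodes. They can join partial counts across a cut node, but they cannot assemble a 2-connected graph that no egonet contains. Long chains of pieces do not arise, since closing such a chain would create a 2-connected graph of large radius. This is why a third layer adds nothing.

## 4 Counting patterns larger than an egonet

If $P$ is 2-connected, Theorem 3.2 gives back the condition $\operatorname{rad}(P)\le l$. The same happens for induced-subgraph-count of trees, by Lemma A.2. Patterns that combine cycles with cut nodes behave differently.

Let the *net* $N(D,b)$ consist of a cycle of length $3D$ and three pendant paths of $b$ edges each, attached at equally spaced nodes of the cycle.

**Theorem 4.1.** Let $l\ge2$ and $R=\lfloor(4l-2)/3\rfloor$. The net $N(\lceil R/2\rceil,\lfloor R/2\rfloor)$ has radius $R$. For $k\ge m-1$, two layers of Deep LRP-$l$-$k$ can perform both its induced-subgraph-count and its subgraph-count.

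For example, $N(3,3)$ has 18 nodes and radius 6, and egonets of depth 5 suffice to count it. The proof, in Appendix D, shows that every way of making the net 2-connected brings the whole graph within distance $l$ of some node on the cycle.

No other pattern does substantially better.

**Theorem 4.2.** If egonet refinement can induced-subgraph-count $P$, then $\operatorname{rad}(P)\le(4l+1)/3$. If it can subgraph-count an unattributed $P$, then $\operatorname{rad}(P)\le(4l+3)/3$.

The proof is in Appendix E. If the pendant parts of $P$ have depth $b$, the diameter bounds the radius by about $2l-b$. Folding these parts back bounds it by about $l+b/2$. The two bounds meet at $b=2l/3$.

For $l=1$ we obtain the answer for every truncation parameter (Appendix C).

**Corollary 4.3.** Deep LRP-$1$-$k$ can induced-subgraph-count $P$ if and only if $m\le k+1$ and some node of $P$ is adjacent to all the others.

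Thus Deep LRP-1-3, the model in the counting experiments of [3], can induced-subgraph-count exactly six connected shapes on three or more nodes. They are the 2-star, the 3-star, the triangle, the tailed triangle, the chordal 4-cycle and the 4-clique.

## 5 Recognizing countable patterns

The criterion in Theorem 3.2 ranges over exponentially many completions. Unless P = NP, it has no equivalent that can be tested in polynomial time.

**Theorem 5.1.** For every fixed $l\ge8$, it is coNP-complete to decide whether Deep LRP-$l$-$\infty$ can induced-subgraph-count a given unattributed pattern.

The reduction, in Appendix F, represents clauses by candidate centers and variables by pendant nodes. Choosing a second neighbor for a pendant node amounts to choosing a truth value.

## 6 Conclusions

Stacking LRP layers raises the largest countable radius from $l$ to $4l/3+O(1)$, and the whole gain comes from the second layer. Which patterns benefit is governed by their 2-connected completions and quotients.

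Our bounds on the radius for induced-subgraph-count differ by one, and we do not know the exact value for general $l$. For $l\ge2$ and $k<m-1$, our condition is necessary, but we have no characterization. The results concern exact counting in the worst case and do not address training.

## Broader impact

This work is theoretical. It may help practitioners choose the egonet depth for a task, since extra layers can make up for a small egonet only to a limited extent.

## A Additional notation and facts about blocks

A map between connected graphs is *nonexpansive* if it sends adjacent nodes to adjacent or equal nodes. If such a map sends $F$ onto $F'$, then $\operatorname{rad}(F')\le\operatorname{rad}(F)$.

A *block* of a connected graph $F$ is a bridge or a maximal 2-connected subgraph. Given a block $Q$, all paths from a node $v$ to $Q$ first meet $Q$ at the same node, the *gate* of $v$. The gate map is nonexpansive and is the identity on $Q$, so $\operatorname{rad}(Q)\le\operatorname{rad}(F)$. The nodes with gate $a$ induce the *branch* $F_a$. Its *depth* is the largest distance from $a$ to one of its nodes.

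Let $\mathcal F$ be the set of quotients of completions of $P$ in the induced case, and the set of quotients of $P$ in the subgraph case. In both cases $\mathcal F$ is closed under quotients. "Condition 2" refers to the corresponding case of Theorem 3.2.

**Lemma A.1.** Under condition 2, every block of every graph in $\mathcal F$ has radius at most $l$.

*Proof.* Consider the subgraph case first. Among the quotients having a block $Q$ of radius above $l$, take $F$ with the fewest nodes. Since $\operatorname{rad}(Q)\ge2$, the block $Q$ is 2-connected, so $F\ne Q$ by condition 2. Hence some $a\in Q$ has a neighbor $z\notin Q$.

Let $a'$ be a neighbor of $a$ in $Q$. It is not adjacent to $z$, so we may merge $z$ with $a'$. The gate map, changed to send $z$ to $a'$, is a nonexpansive map from the new graph to $Q$ that fixes $Q$. The block containing $Q$ therefore has radius above $l$, contradicting the choice of $F$.

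For completions, take $F$ with the most edges and add the edge $za'$. The gate map remains nonexpansive, giving the same contradiction.

Finally, a quotient of a completion can be obtained from a completion by contracting edges: first add all edges inside each part. Contracting an edge $e$ of a block $Q$ replaces $Q$ by the blocks of $Q/e$ and leaves the other blocks unchanged. The new blocks have radius at most $\operatorname{rad}(Q/e)\le\operatorname{rad}(Q)$. ∎

In particular, condition 2 for completions implies condition 2 for quotients.

**Lemma A.2.** Under condition 2, every graph in $\mathcal F$ has diameter at most $2l+1$. In the induced case, $P$ has diameter at most $2l$.

*Proof.* Suppose $d(x,y)=2l+2$ in some $F\in\mathcal F$, and merge $x$ with $y$. A shortest $x$–$y$ path becomes a cycle. The map $v\mapsto\min(d_F(x,v),2l+2)$ is nonexpansive from the new graph to the cycle on $\mathbb Z_{2l+2}$, and it maps the new cycle onto $\mathbb Z_{2l+2}$. So the block containing the new cycle has radius at least $l+1$, contradicting Lemma A.1.

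If $d(x,y)=2l+1$ in $P$, add the edge $xy$ and argue in the same way with $v\mapsto\min(d_P(x,v),2l+1)$. ∎

**Lemma A.3.** A connected graph $F$ with at least two nodes and diameter at most $2l+1$ has a block all of whose branches have depth at most $l$.

*Proof.* Choose a block $Q$ minimizing the largest branch depth $\beta$, and suppose $\beta>l$. Let $y$ be a node at distance $\beta$ from its gate $a$. Let $K$ be the component of $F-a$ containing $y$, so that $K\subseteq F_a$. All edges from $a$ to $K$ lie in one block $Q'$.

The branch of $Q'$ at $a$ is $F-K$. Each of its nodes $v$ has $d(v,a)=d(v,y)-\beta\le l<\beta$. Any other branch of $Q'$ lies in $K$. If its gate is $a'$, its nodes $v$ satisfy $d(a',v)<d(a,v)\le\beta$. Thus $Q'$ contradicts the choice of $Q$. ∎

## B Proof of Theorem 3.2, $2\Rightarrow3$ (two layers suffice)

**Expansion into homomorphisms.** Suppose each node and edge of a graph $F$ carries a weight function on features. The weight $w(h)$ of a homomorphism $h:F\to G$ is the product of these functions, evaluated at the images. Write $Z(F)=\sum_hw(h)$, and write $Z(F,r;v)$ for the sum restricted to $h(r)=v$.

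Give each node and edge of $P$ the indicator function of its own feature. Give added edges weight 1, and multiply weights when merging. Inclusion–exclusion over non-edges and Möbius inversion over partitions [4, 8] give

$$|\mathrm{Aut}(P)|\,\mathsf C_I(G;P)=\sum_{F}(-1)^{|E(F)|-|E(P)|}\sum_\pi\mu(\pi)Z(F/\pi),\tag{1}$$

$$|\mathrm{Aut}(P)|\,\mathsf C_S(G;P)=\sum_\pi\mu(\pi)Z(P/\pi).\tag{2}$$

Here $F$ ranges over completions, $\pi$ ranges over partitions into independent sets, and $\mu(\pi)=\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!$. It suffices to compute $Z(F)$ for every $F\in\mathcal F$ in parallel.

**The case $k=\infty$.** By Lemmas A.1–A.3, $F$ has a block $Q$ of radius at most $l$ whose branches have depth at most $l$. Let $r$ be a center of $Q$.

Homomorphisms do not increase distances, so $Z(F_a,a;z)$ is a function of the egonet of $z$. The first layer stores these numbers at $z$, for all $a\in Q$. Now give each node $a$ of $Q$ the weight $Z(F_a,a;z)$ at $z$, and keep the edge weights of $Q$. With these weights, $Z(Q,r;v)$ is a function of the egonet of $v$ and the states in it, so the second layer can compute it. Finally, $Z(F)=\sum_vZ(Q,r;v)$.

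**The case $m-1\le k<\infty$.** Let $J$ be a weighted graph with at most $m$ nodes, all within distance $l$ of a root $r$. Its node weights may depend on the current states. We claim that one layer can output a group of coordinates with sum $Z(J,r;v)/N_v$.

Fix a homomorphism $h$ with $h(r)=v$, and let $S$ be its image. Generate a random $k$-run as follows. When a node is processed, choose uniformly among the permitted fillings that include all its unlisted neighbors in $S$. There are at most $m-1\le k$ such neighbors, so this is possible. By induction on $j$, a node at distance $j$ from $v$ in $G[S]$ is listed at depth at most $j$. Thus the run lists all of $S$.

For a run $\sigma$ listing $S$, let $A$ be the graph that it induces on the filled slots, and let $\eta:J\to A$ satisfy $h=\sigma\circ\eta$. The number of unlisted neighbors of a node is its degree minus the number of its listed neighbors. Hence the probability of $\sigma$ is a function $p_{A,\eta}(\sigma)$ of the listed degrees. These probabilities sum to 1 for each $h$, so

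$$Z(J,r;v)=\sum_{A,\eta}\ \sum_\sigma p_{A,\eta}(\sigma)\cdot\mathbf 1[\sigma\text{ induces }A]\,w(\sigma\circ\eta).$$

Here $\eta$ ranges over homomorphisms sending $r$ to the root slot. Use one coordinate for each pair $(A,\eta)$, with $p_{A,\eta}$ as $\alpha$ and the remaining factor as $f$. This proves the claim.

Taking $J$ to be a single node gives $1/N_v$. The function $f^{(2)}$ can therefore recover every $Z(F_a,a;z)$ as a ratio, and can multiply its output by $N_v$. The computation for $k=\infty$ then goes through. ∎

## C Proof of Theorem 3.2, $1\Rightarrow2$ (indistinguishable graphs with different counts)

Let $F$ be a connected graph with at least one edge, and fix integers $n_u\ge1$ for its nodes. For $\tau\in\mathbb F_2^{E(F)}$, define a graph $G_\tau$ as follows.

- The *fiber* of $u$ consists of the nodes $(u,s,i)$, where $s$ is an even-weight binary vector indexed by the edges at $u$, and $1\le i\le n_u$.
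- Nodes $(u,s,i)$ and $(v,s',j)$ are adjacent when $e=uv$ is an edge of $F$ and $s_e+s'_e=\tau_e$.

Features are inherited from $F$. Write $G_0$ when $\tau=0$, and $G_e$ when $\tau$ is the indicator of one edge $e$. All these graphs have the same node set.

If distinct edges $e,e'$ meet at $u$, then flipping $s_e$ and $s_{e'}$ throughout the fiber of $u$ is an isomorphism $G_e\to G_{e'}$. Composing such maps along a path gives two facts.

- **(a)** For all edges $e,e'$, some isomorphism $G_e\to G_{e'}$ maps every fiber to itself.
- **(b)** If $F$ is 2-connected, this isomorphism can be chosen to fix any given fiber $u$ pointwise. Indeed, both edges have an end in the connected graph $F-u$.

**Lemma C.1.** If $F$ is 2-connected and $\operatorname{rad}(F)>l$, then egonet refinement does not distinguish $G_0$ from $G_e$.

*Proof.* We show by induction on $t$ that every node $z$ has the same color $c^{(t)}(z)$ in $G_0$ and in every $G_e$.

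All degrees in $F$ are at least 2, so $z$ is adjacent to exactly half of each neighboring fiber. This settles $t=0$.

For the inductive step, fix $z$ and a node $v$ of $F$. Consider the part of the multiset $c^{(t+1)}(z)$ contributed by roots in the fiber of $v$. Choose $y$ with $d_F(v,y)>l$, and an edge $e'$ at $y$. By (b), applied to the fiber of $z$, this part is the same in $G_e$ and $G_{e'}$.

The graphs $G_{e'}$ and $G_0$ differ only in edges that meet the fiber of $y$. No egonet rooted in the fiber of $v$ reaches that fiber. These egonets are therefore identical in the two graphs, and so are their colors, by induction. Taking the union over $v$ completes the step. ∎

To compare counts, first take all $n_u=1$. A *transversal* chooses one node from each fiber. It induces a copy of $F-X$, where $X$ is the set of edges whose equation it violates.

In $G_0$, the set $X$ is a linear function of the transversal. The image of this function consists of even sets and contains every pair of adjacent edges. Since $F$ is connected, the image is the family of all even sets. Hence there is a $\kappa>0$ such that:

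- **(c)** In $G_0$, every even $X$ arises from exactly $\kappa$ transversals and no odd $X$ arises. In $G_e$, the same holds with even and odd exchanged.

**Lemma C.2.** If $F$ is a completion of $P$, with any features on the added edges, and all $n_u=1$, then $\mathsf C_I(G_0;P)\ne\mathsf C_I(G_e;P)$.

*Proof.* Group the $m$-node sets by the number of nodes they take from each fiber. If a group misses the fiber of $y$, choose an edge $e'$ at $y$. The group contributes equally in $G_e$ and $G_{e'}$ by (a), and it induces identical subgraphs in $G_{e'}$ and $G_0$.

Only the transversals remain. If $F-X\cong P$, then $|X|=|E(F)|-|E(P)|$, and at least one such $X$ exists. By (c), exactly one of the two graphs has transversals inducing $P$. ∎

**Lemma C.3.** If $F$ is a quotient of an unattributed $P$, then $\mathsf C_S(G_0;P)\ne\mathsf C_S(G_e;P)$ for some choice of the $n_u$.

*Proof.* By (2), the difference of the two counts is a polynomial in the $n_u$. We show that the coefficient of $\prod_un_u$ is nonzero. This coefficient comes from the homomorphisms of graphs $J=P/\pi$ that meet each fiber exactly once. Each of them projects to a bijective homomorphism $\phi:J\to F$.

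Fix $\phi$. Its lifts are the transversals with $X\subseteq E(F)\setminus\phi(E(J))$. By (c), they are equally numerous in $G_0$ and $G_e$ unless this edge set is empty. In that case $\phi$ is an isomorphism, and the difference is $\kappa$.

At least one $\pi$ has $P/\pi\cong F$. All such $\pi$ have $|V(F)|$ parts, so their coefficients $\mu(\pi)$ have the same sign. The polynomial is therefore nonzero, and it is nonzero at some positive integer point. ∎

If condition 2 fails, Lemmas C.1–C.3 give indistinguishable graphs with different counts. This completes the proof of Theorem 3.2. ∎

**Proof of Proposition 3.1.** If $\operatorname{rad}(P)\le l$, then every $F\in\mathcal F$ has radius at most $l$. For a center $r$ of $F$, the quantity $Z(F)=\sum_vZ(F,r;v)$ is a sum over egonets. Now apply (1) or (2).

If $\operatorname{rad}(P)>l$, take $F=P$. For each node $v$ of $F$, use (a) to replace $e$ by an edge at a node farther than $l$ from $v$. This shows that the fiber of $v$ has the same multiset of egonets in $G_e$ as in $G_0$. The counts differ by Lemma C.2 or C.3. ∎

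**Proof of Corollary 4.3.** The two conditions suffice by Theorem 3.2, and Theorem 4.2 shows that radius 1 is necessary.

Suppose $m>k+1$, and take $F=K_m$ with all $n_u=1$. We show by induction on the layer that every node $z$ has the same state in $G_0$ and in every $G_e$. Group the runs at $z$ by the fibers of their slots. A run lists at most $k+1$ nodes, so each group misses some fiber $y$. By (b), we may replace $e$ by an edge $e'$ at $y$ while fixing $z$.

Whether a sequence is a run depends only on the subgraph it induces and on the degrees of its nodes. So the group consists of the same runs, with the same inputs to $\alpha$ and $f$, in $G_{e'}$ and $G_0$. This completes the induction, and Lemma C.2 finishes the proof. ∎

## D Proof of Theorem 4.1 (nets can be counted)

Put $D=\lceil R/2\rceil$ and $b=\lfloor R/2\rfloor$. We have $3R\le4l-2$, and the inequality is strict when $R$ is odd. Therefore

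$$1\le b\le D\le b+1,\qquad 2D+b\le2l-1,\qquad 3D\le2l.\tag{3}$$

Let $C$ be the cycle and $a_1,a_2,a_3$ the attachment nodes, with indices taken modulo 3. Let $L_i$ be the set of the $b$ nodes, other than $a_i$, on the path attached at $a_i$.

Every node of the net is at distance at least $D+b$ from the tip of some path. All nodes are within $\max(D+b,\lfloor3D/2\rfloor)=D+b$ of $a_1$. So the radius is $R$.

Let $H$ be a 2-connected completion of the net. By Theorem 3.2 and Lemma A.1, it suffices to prove $\operatorname{rad}(H)\le l$. From now on, distances are measured in $H$.

**Lemma D.1.** For each $i$ there is a node $w_i\notin L_i\cup\{a_i\}$ such that

$$d(a_i,y)+d(y,w_i)\le b+1\qquad\text{for all }y\in L_i.$$

*Proof.* Since $a_i$ is not a cut node, some node of $L_i$ has a neighbor outside $L_i\cup\{a_i\}$. Let $z$ be the last such node along the path, and let $w_i$ be such a neighbor of $z$. Form a graph $J$ from $H[L_i\cup\{a_i\}]$ by adding a new node $*$ adjacent to $a_i$ and $z$.

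We check that $J$ is 2-connected. Deleting $*$, or a node before $z$ on the path, leaves it connected. Now delete a node $v$ equal to or after $z$. The nodes after $v$, if there are any, have no neighbor in $H$ outside $L_i\cup\{a_i\}$. Since $H-v$ is connected, one of them is adjacent to a node before $v$. So $J-v$ is connected.

Every $y\in L_i$ thus lies on a cycle through $*$, and hence on an $a_i$–$z$ path inside $L_i\cup\{a_i\}$. This path has at most $b$ edges. Append the edge $zw_i$. ∎

Say that a node $x$ *reaches* $L_i$ if all of $L_i$ is within distance $l$ of $x$. For $y\in L_i$, Lemma D.1 gives $2d(x,y)\le d(x,a_i)+d(x,w_i)+b+1$. By (3), and since distances are integers,

$$d(x,a_i)+d(x,w_i)\le2D+1\quad\Longrightarrow\quad x\text{ reaches }L_i.\tag{4}$$

Any two nodes of $C$ are within distance $l$. So it suffices to find a node of $C$ that reaches all three sets $L_i$. We may assume that no $a_j$ does.

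**Step 1: locating the $w_i$.** Each $a_j$ reaches $L_j$, so it fails to reach some $L_i$ with $i\ne j$. By (4), this forces $d(a_j,w_i)\ge D+2$.

Each $w_i$ lies on $C$ or on another pendant path, so it is within distance $D$ of some $a_j$ with $j\ne i$. Hence each $L_i$ accounts for at most one failure. The three failures therefore define a permutation of the indices without fixed points, which is a cyclic shift. After reflecting the net if necessary,

$$d(a_{i-1},w_i)\ge D+2\qquad\text{for all }i.\tag{5}$$

Consequently, $w_i$ lies either in the interior of the arc from $a_i$ to $a_{i+1}$, or in $L_{i+1}$. In the first case, let $t_i$ be the length of the subarc from $w_i$ to $a_{i+1}$. In the second, let $t_i=d(a_{i+1},w_i)$. In both cases $d(a_{i+1},w_i)\le t_i$.

**Step 2: the largest $t_i$ belongs to the first case.** If $w_i\in L_{i+1}$, then Lemma D.1 gives $d(w_i,w_{i+1})\le b+1-t_i$. Since $a_{i-1}=a_{i+2}$, inequality (5) yields

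$$D+2\le d(a_{i+2},w_i)\le t_{i+1}+b+1-t_i.$$

As $b\le D$, this gives $t_{i+1}>t_i$. Rotate the indices so that $t_1$ is largest. Then $w_1$ lies on the arc from $a_1$ to $a_2$, and $t_1<D$.

**Step 3: choosing the center.** Let $s=\lceil(D-t_1)/2\rceil$. Let $x$ be the node $s$ steps from $a_3$ on the arc from $a_3$ to $a_1$. Then

$$\begin{aligned}
d(x,a_1)+d(x,w_1)&\le2(D-s)+(D-t_1)\le2D,\\
d(x,a_2)+d(x,w_2)&\le(s+D)+(s+t_2)\le2D+1-t_1+t_2\le2D+1,\\
d(x,a_3)+d(x,w_3)&\le s+(D-s)+t_3\le2D.
\end{aligned}$$

By (4), $x$ reaches all three sets. Hence $\operatorname{rad}(H)\le l$. ∎

## E Proof of Theorem 4.2 (patterns of larger radius cannot be counted)

Put $\varepsilon=1$ in the induced case and $\varepsilon=0$ in the subgraph case. By Theorem 3.2 and Lemma A.2, the diameter of $P$ is at most $2l+1-\varepsilon$. Take the block $Q$ given by Lemma A.3. Let $b_a$ be the depth of its branch at $a$, and let $b=\max_ab_a\le l$.

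**First bound.** Let $y$ be a node at distance $b$ from its gate $a$. A node $v$ outside this branch has $d(a,v)=d(y,v)-b$. A node inside it has $d(a,v)\le b\le l$. Therefore

$$\operatorname{rad}(P)\le2l+1-\varepsilon-b.\tag{6}$$

**Second bound.** For each $a\in Q$ with $b_a\ge1$, choose a deepest node $y_a$ of its branch, a shortest path $W_a$ from $a$ to $y_a$, and a neighbor $a'$ of $a$ in $Q$. If $\varepsilon=1$, add all the edges $y_aa'$. If $\varepsilon=0$, merge each $y_a$ with $a'$. The merged sets are independent, so in both cases the result $F$ belongs to $\mathcal F$.

Each $W_a$ becomes a path with $b_a+\varepsilon$ edges from $a$ to $a'$, which we call the *ear* at $a$. Let $Q^*$ be the union of $Q$ and the ears. It has no cut node, so it lies in a block of $F$.

Send each node of each branch to the node of $W_a$ at the same original distance from $a$. This defines a nonexpansive map $F\to Q^*$ that fixes $Q^*$. By Lemma A.1, $\operatorname{rad}(Q^*)\le l$.

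Let $x_0$ be a center of $Q^*$. If $x_0\in Q$, put $x=x_0$. If $x_0$ is interior to the ear at $c$, put $x=c$. The ends of an ear are adjacent, so this move does not increase the distance to any node outside the interior of that ear. For the same reason, distances between nodes of $Q$ are equal in $Q^*$ and in $P$.

The branch at $x$ lies within distance $l$ of $x$, and so does all of $Q$. Now let $a\ne x$ have $b_a\ge1$. All nodes of the ear at $a$ are within distance $l$ of $x$ in $Q^*$. Since $d(x,a')\ge d(x,a)-1$, the node $i$ steps along this ear is at distance at least

$$d(x,a)+\min(i,\ b_a+\varepsilon-1-i)$$

from $x$. Taking $i=\lfloor(b_a+\varepsilon-1)/2\rfloor$ gives $d(x,a)\le l-(b_a+\varepsilon-2)/2$. In $P$, the branch at $a$ lies within distance $d(x,a)+b_a$ of $x$. Hence

$$\operatorname{rad}(P)\le l+\frac{b+2-\varepsilon}2.\tag{7}$$

Adding (6) to twice (7) gives $3\operatorname{rad}(P)\le4l+3-2\varepsilon$. ∎

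## F Proof of Theorem 5.1 (recognition is coNP-complete)

By Theorem 3.2, a pattern cannot be counted exactly when it has a 2-connected completion of radius above $l$. So the problem is in coNP.

For hardness, we reduce from satisfiability of CNF formulas with at least two clauses, in which no clause repeats a variable and any two variables share at most one clause. This restriction is NP-hard by the usual splitting of variables (compare [14]). Give each occurrence of a variable its own copy, add copies until there are at least three, and link the copies by a cycle of implications.

Let $\mathcal C$ be the set of clauses. Let $S_i^+$ and $S_i^-$ be the sets of clauses containing variable $i$ positively and negatively, and let $S_i=S_i^+\cup S_i^-$.

**Construction.** The pattern $P$ has one node for each clause. For a function $g:\mathcal C\to\{l-2,l-1,l\}$, a *$g$-gadget* has a *hub* and two *junctions*. Each junction is joined to the hub by a path of $l-4$ edges, and to each clause $c$ by a path of $g(c)-l+4\in\{2,3,4\}$ edges. All these paths are internally disjoint, and different gadgets share only the clause nodes. We add the following.

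- For each variable $i$ and each of the sets $S=S_i,S_i^+,S_i^-$, add a gadget with $g=l$ on $S$ and $g=l-2$ elsewhere. Call the hubs $a_i,a_i^+,a_i^-$.
- For each clause $c$, add two *guard* gadgets with $g(c)=l$ and $g=l-1$ elsewhere.
- For each variable $i$, add a pendant node $p_i$ adjacent to $a_i$.

Each gadget consists of internally disjoint paths between its two junctions, so it is 2-connected. All gadgets contain $\mathcal C$, so their union is 2-connected.

**Distances.** Distinct clause nodes are at distance at least 4, and at most 7 through a guard. A path from a clause $c$ to a hub through another clause has length at least $4+(l-2)$. So the hub of a $g$-gadget is at distance exactly $g(c)$ from $c$.

Every other node on a hub–junction path is within distance $l-1$ of all clauses. Every interior node of a junction–clause path is within distance $3+4\le l-1$ of all clauses. The node $p_i$ is at distance $l+1$ from the clauses in $S_i$, and $l-1$ from the rest.

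Define $\mathrm{Far}(w)=\{c\in\mathcal C:d_P(c,w)\ge l\}$. This set is $S_i$ for $w\in\{a_i,p_i\}$, and $S_i^\pm$ for $w=a_i^\pm$. For every other node it has at most one element.

**A completion of large radius gives a satisfying assignment.** Let $H$ be a 2-connected completion with $\operatorname{rad}(H)>l$. For each $i$, choose a neighbor $w_i\ne a_i$ of $p_i$ in $H$. Two variables share at most one clause, so $\mathrm{Far}(w_i)\cap S_i$ equals $S_i^+$, equals $S_i^-$, or has at most one element. We can therefore set variable $i$ so that it satisfies every clause in this set.

Every clause $c$ has some node at distance above $l$ in $H$. Distances in $H$ are at most those in $P$, so this node is some $p_i$ with $c\in S_i$. Then $d_P(c,w_i)\ge d_H(c,w_i)\ge l$, and $c$ is satisfied.

**A satisfying assignment gives a completion of large radius.** Join $p_i$ to $a_i^+$ if variable $i$ is true, and to $a_i^-$ otherwise. The resulting graph $H$ is 2-connected.

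A path from a clause that passes through some $p_i$ has length at least $l$. So the distances from clauses to hubs are unchanged. A clause satisfied by variable $i$ is at distance $l$ from both neighbors of $p_i$, and hence at distance $l+1$ from $p_i$.

Now let $v$ be any node outside $\mathcal C$. It is adjacent to at most one clause. Call that clause $c$, or choose $c$ arbitrarily if there is none. Take a guard of $c$ that does not contain $v$. Any path from $v$ to its hub meets $\mathcal C$. If the last clause on the path is $c$, the path has length at least $1+l$. Otherwise it has length at least $2+(l-1)$. Hence $\operatorname{rad}(H)>l$.

The formula is thus satisfiable exactly when $P$ cannot be induced-subgraph-counted. The construction takes polynomial time, which completes the proof. ∎
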